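# A Nearly Optimal Deterministic Trust Region Algorithm for Approximate Dini Critical Points of Lipschitzian Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how quickly a deterministic method can locate an approximate critical point of a general Lipschitzian function. Let $n$ be fixed and let $f$ be 1-Lipschitzian on $R^n$ with $f(x_0)-\inf f\le1$. Call a point $\varepsilon$-critical if no direction decreases $f$ at a rate greater than $\varepsilon$. We give a trust region algorithm that comes within distance $\delta\le\varepsilon$ of such a point using $O(\varepsilon^{-(n-1)}\log^{(n+1)/2}(1/\delta))$ function values. For $n\ge2$, small $\varepsilon$ and $\delta$ below a fixed power of $\varepsilon$, every deterministic algorithm with a local oracle needs this many evaluations, up to a power of $\log(\varepsilon^{-1}\log(1/\delta))$. For fixed small $\varepsilon$, the best distance guaranteed after $k$ evaluations is therefore $\exp(-k^{2/(n+1)+o(1)})$. The upper bound also holds for Clarke criticality. The lower bound is not claimed for Clarke criticality or for randomized algorithms.

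**Keywords** Nonsmooth optimization; trust region algorithm; critical point; oracle complexity.

## 1 Introduction

We study the problem

$$(P)\qquad \min_{x\in R^n}f(x),\tag{1.1}$$

where $f:R^n\to R$ is Lipschitzian and has no other known structure.

Qi and Sun [2] built a trust region framework for (P) around an iteration function. Zhou, Zhang and Sun [1] added a rule that lifts the radius to a fixed lower bound after each successful step, and showed that all accumulation points are critical. These results are asymptotic. They do not say how much work is needed before a small trust region is known to contain a nearly critical point. In one variable, bisection halves such a region with a bounded number of evaluations. We ask what takes the place of bisection in $n$ variables.

A point $y$ is *$\varepsilon$-critical* (in the sense of Dini) if

$$\liminf_{y'\to y}\frac{f(y')-f(y)}{\|y'-y\|}\ge-\varepsilon .\tag{1.2}$$

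Let $\mathcal N(\delta,\varepsilon)$ be the least worst-case number of evaluations with which a deterministic algorithm can return a point within distance $\delta$ of an $\varepsilon$-critical point, under the assumptions of Section 2. Put $L=\log(1/\delta)$. For fixed $n\ge2$, small $\varepsilon$ and $\delta$ below a fixed power of $\varepsilon$, we prove

$$\frac{c_n}{\log^{3n}(L/\varepsilon)}\cdot\frac{L^{(n+1)/2}}{\varepsilon^{n-1}}\ \le\ \mathcal N(\delta,\varepsilon)\ \le\ C_n\,\frac{L^{(n+1)/2}}{\varepsilon^{n-1}}.\tag{1.3}$$

Both exponents are thus sharp. In particular, no deterministic method has a uniform linear rate on this class, even in the plane.

Most complexity results for (P) concern Goldstein's weaker notion, which asks for a small convex combination of nearby gradients. Randomized methods reach it at a dimension-free cost polynomial in $1/\delta$ and $1/\varepsilon$ [3], while deterministic methods pay exponentially in the dimension [4, 5]. For closeness to an actual approximate Clarke critical point, Kornowski and Shamir [6] proved a lower bound exponential in $n$ at constant $\delta$ and $\varepsilon$. Their theorem covers randomized methods, but does not determine the dependence on $\delta$ or $\varepsilon$. Nearly linear and superlinear local rates are known under growth and structure assumptions [7, 8].

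The closest algorithms are the flow trapping methods of Bubeck and Mikulincer [10] and of Hollender and Zampetakis [11], which follow Vavasis [9] and assume a Lipschitzian gradient. From them we take the idea of shrinking a region whose boundary cannot be reached by steep descent. Applied to a Lipschitzian function with uniform nets, that idea gives $O(L^n\varepsilon^{-(n-1)})$. We lower the exponent by adding to $f$ a multiple of the distance to a movable pole. Moving the pole toward the iterate adds curvature in $n-1$ directions, like a perturbation of Borwein and Preiss [12], but leaves the Lipschitz constant of the perturbation unchanged.

The lower bound uses thin channels as in [6], and a resisting oracle with affine answers as in [9, 16]. It also uses the conditional expectation method of Erdős and Selfridge [15], and multiscale unpredictable paths [13, 14], which were applied to smooth lower bounds in [10]. The new steps are a splicing argument that protects all escape routes at once, and a recursion that gains a little slope at each of many scales.

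The algorithm keeps an iterate $x$, a radius $\triangle$, a convex trust region $Q\ni x$ of diameter at most $\triangle$, a pole $p$ and a weight $\mu$. With $\alpha=\varepsilon/4$, its merit function is

$$g(y)=f(y)-f(x)+\alpha(\|y-p\|-\|x-p\|)+\mu\|y-x\|.\tag{1.4}$$

**Algorithm PTR.** Given $x_0$ and $\delta,\varepsilon\in(0,1]$, let $m=\lceil\log_2(4/(\alpha\delta))\rceil$, and let $J$ be the least integer with $4^J>12\sqrt n\,m$. Set $x=x_0$, $\triangle=4/\alpha$ and $\mu=2\alpha$. Let $Q$ be the closed ball of radius $\triangle/2$ about $x$, and choose $p$ with $\|x-p\|=4\sqrt n\triangle$. Repeat Steps 1–3 $m$ times and return $x$.

*Step 1.* Take a grid of cubes of side $\triangle/(6\sqrt n)$ with a main diagonal parallel to $x-p$. Let $\Sigma=\Sigma_0$ be the part of $Q$ lying in the grid hyperplanes.

*Step 2.* For $j=0,\dots,J$, put $h_j=4^{-j}\alpha\triangle$ and take a maximal $h_j$-separated subset $N_j$ of $\Sigma_j$. Replace $x$ by a solution of

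$$(SP)\qquad\min\{g(y):y\in N_j\cup\{x\}\}.\tag{1.5}$$

- If $j<J$, replace $p$ by $p+w_j(x-p)$, where $w_j=2^{j-J-2}$. Let $\Sigma_{j+1}$ consist of the points of $\Sigma$ within distance $\rho_j=(80\sqrt n\triangle h_j/(\alpha w_j))^{1/2}$ of the line through $p$ and $x$.
- If $j=J$, move $p$ toward $x$ until $\|x-p\|=2\sqrt n\triangle$, and add $\alpha/m$ to $\mu$.

*Step 3.* Intersect $Q$ with the block of $3^n$ grid cubes centered at a cube containing $x$. Halve $\triangle$.

## 2 Basic assumptions

Norms are Euclidean, and unspecified constants depend only on $n$.

**A1.** $|f(x)-f(y)|\le\|x-y\|$ for all $x,y$.

**A2.** $f(x_0)-\inf f\le1$.

**A3.** An algorithm is deterministic and learns about $f$ only through evaluations. An evaluation at $z$ returns the germ of $f$ at $z$, and hence every derivative and subdifferential there. Only evaluations are counted.

Other constants in A1 and A2 are handled by scaling. Algorithm PTR uses function values only, and needs A1 only on its initial ball.

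## 3 The convergence of Algorithm PTR

**Lemma 3.1** Suppose that an iteration starts with $Q$ convex, $x\in Q$, $\operatorname{diam}Q\le\triangle$ and $\|x-p\|=4\sqrt n\triangle$. Until the last move of the pole in Step 2, every $x'\in Q$ and every unit normal $b$ of a grid hyperplane satisfy

$$2\sqrt n\triangle\le\|x'-p\|\le5\sqrt n\triangle,\qquad |b^T(x'-p)|\ge2\triangle.\tag{3.1}$$

The last move is therefore possible, and the hypotheses hold again at the next iteration.

**Proof.** Let $\bar x,\bar p$ be the values at the start of the iteration. Since $\sum w_j<1/4$, the pole has the form $\pi\bar p+(1-\pi)q$ with $q\in Q$ and $3/4\le\pi\le1$. Hence $x'-p$ differs from $\pi(\bar x-\bar p)$ by a vector of norm at most $\triangle$. As $|b^T(\bar x-\bar p)|=4\triangle$, (3.1) follows. The block in Step 3 has diameter $\triangle/2$. $\square$

**Lemma 3.2** Under A1 and A2, $g>0$ on $\partial Q$ initially and after every iteration.

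**Proof.** Initially $g(y)\ge-1+\alpha\|y-x\|=1$ on $\partial Q$. Since $\alpha+\mu\le\varepsilon$ throughout, $g$ is always 2-Lipschitzian.

Consider one pass of Step 2. It replaces $x,p,\mu,g$ by $x'$, $p'=p+w(x'-p)$, $\mu'$, $g'$, where $g(x')\le0$. The triangle inequality gives

$$g'(y)\ge g(y)-g(x')+\alpha X(y)+(\mu'-\mu)\|y-x'\|,\tag{3.2}$$

with $X(y)=\|y-p'\|+\|p'-p\|-\|y-p\|\ge0$. In particular, positivity on $\partial Q$ is preserved.

Let $y\in Q$ have distance $d$ from the line through $p$ and $x'$, and put $r=\|x'-p\|$. Then $X(y)$ is the integral of $1-\cos\theta$ over $q\in[p,p']$, where $\theta$ is the angle between $y-q$ and $x'-p$. Since $\|y-q\|\le2r$, we have $1-\cos\theta\ge\frac12\sin^2\theta\ge d^2/(8r^2)$. By (3.1),

$$X(y)\ge\frac{wd^2}{40\sqrt n\triangle}.\tag{3.3}$$

We claim that $g\ge0$ on $\Sigma\setminus\Sigma_j$ at the start of pass $j$. This is vacuous for $j=0$. If it holds for $j$, the choice of $N_j$ gives

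$$g(y)-g(x')\ge-2h_j\qquad(y\in\Sigma).\tag{3.4}$$

For $j<J$, (3.2)–(3.4) give $g'(y)\ge0$ when $d>\rho_j$, which proves the claim.

For $j=J$, they give $g'(y)\ge-2h_J+(\alpha/m)\|y-x'\|$ on $\Sigma$. The boundary points created in Step 3 lie in $\Sigma$ at distance at least $\triangle/(6\sqrt n)$ from $x'$. So $g'>0$ there, by the choice of $J$. $\square$

**Theorem 3.3** Under A1 and A2, Algorithm PTR returns a point within distance $\delta$ of a point $y$ that locally minimizes $f+\varepsilon\|\cdot-y\|$, and so is $\varepsilon$-critical. It uses

$$O\!\left(\varepsilon^{-(n-1)}\log^{(n+1)/2}\frac2{\varepsilon\delta}\right)$$

function values.

**Proof.** At termination $\operatorname{diam}Q\le\delta$ and $g(x)=0$. By Lemma 3.2, a minimizer $y$ of $g$ over $Q$ is interior. Since $g-f$ is $\varepsilon$-Lipschitzian, $y$ has the stated property.

The set $\Sigma$ lies in $O(1)$ hyperplanes, so $|N_0|=O(\alpha^{-(n-1)})$. By (3.1), the line defining $\Sigma_{j+1}$ crosses each of them at an angle bounded away from zero. Hence $\Sigma_{j+1}$ lies in $O(1)$ balls of dimension $n-1$ and radius $O(\rho_j)$. Now $\rho_j/h_{j+1}=O(2^{(J+j)/2}/\alpha)$, so for $n\ge2$

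$$\sum_j|N_j|=O\big((2^J/\alpha)^{n-1}\big)=O\big((\sqrt m/\varepsilon)^{n-1}\big).$$

For $n=1$, the set $\Sigma$ itself has $O(1)$ points. There are $m$ iterations. $\square$

## 4 The lower bound

Let $n\ge2$. The notation of this section is independent of Algorithm PTR.

A *channel* $\tau$ of slope $s$, $|s|<1$, is a segment or ray with points $p_0+\lambda d$, where $\|d\|=1$ and $\lambda\ge0$, carrying the heights $h(p_0+\lambda d)=h_0-s\lambda$. Length zero is allowed. Its *cone* is the 1-Lipschitzian function

$$C_\tau(x)=\min_{p\in\tau}\,[h(p)+\|x-p\|].$$

We first show how to answer queries near the cone of a ray of slope $s$ so that each query receives channels of slope $s+\eta$. The algorithm can stop this gain only by clustering more than $N$ queries. We then repeat the construction on $K$ scales. To stop the gain on a fixed fraction of them takes of the order of $KN$ queries.

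Fix positive integers $K,N,T$ and a number $0<\eta\le10^{-3}$ with $24K\eta\le1$. Put

$$\nu=\frac1{8\sqrt K},\quad\kappa=\frac1{6N},\quad M=\lceil6\log_2(6N)\rceil,\quad E=36MN+1,\quad J=\lceil\log_2(TE)\rceil,$$

and suppose that

$$\big(3072\,M(J+1)\eta/\nu\big)^{n-1}\le\kappa.\tag{4.1}$$

Fix a ray of slope $s$ with $|s|+3\eta\le3K\eta$, and let $C$ be its cone. We may take the ray to be $\{(t,0):t\ge0\}\subset R\times R^{n-1}$, with heights $-st$.

For $0\le i\le J$ and $t=0,2^i,2\cdot2^i,\dots$, take independent *nodes* $\xi_{i,t}$, uniform in the ball of radius $\nu2^i/(2J+2)$ about $0\in R^{n-1}$. Let $Y_i$ interpolate the nodes of level $i$ linearly. Put $Y=\sum_iY_i$ and $\gamma(t)=(t,Y(t))$. The curve $\gamma$ is straight between consecutive integers, $\|Y'\|\le\nu$, and $\|Y\|\le TE/4$. For an integer $e\ge0$ define the heights

$$H_e(t)=-st+3\eta(e-t)_+,\qquad\text{so that } |H_e'|\le1/8 .$$

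The nodes *fixed at time* $t_0$ are those with $t\le t_0+M2^i$. They determine $Y_i$ on $[0,t_0+(M-1)2^i]$. A point $x$ is *ahead of* $z$ if the first coordinate of $x-z$ is at least $\|x-z\|/2$.

**Lemma 4.1** (i) The curve is ahead of $z$ at time $t+4\|\gamma(t)-z\|$. Once it is ahead of $z$ it remains so, and $H_e+\|\gamma-z\|$ is nondecreasing from then on.

(ii) Condition on the nodes fixed at $t_0$. Suppose that $\gamma(t_0)$ is not ahead of $z$, that $D=\|\gamma(t_0)-z\|\ge4M$, and that $\rho\le D/20$. Then $\gamma$ passes within distance $\rho$ of $z$ with probability at most

$$\left(\frac{64M(J+1)\rho}{\nu\min\{D,TE\}}\right)^{n-1}.$$

**Proof.** (i) Put $r=\|\gamma(t)-z\|$. The vector $\gamma(t+4r)-z$ has first coordinate at least $3r$ and norm at most $6r$. The points ahead of the origin form a convex cone containing $\gamma'$. While the curve is ahead of $z$, its distance from $z$ grows at a rate at least $1/2-\nu>1/8$.

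(ii) Write $z=(t_z,y_z)$. If $\|\gamma(t)-z\|\le\rho$, then $|t-t_0|\ge0.9D$ and $|t_z-t_0|\ge0.85D$. Since $\gamma(t_0)$ is not ahead of $z$, this forces $t_z\ge t_0+D/2$. Also $\|Y(t_z)-y_z\|\le2\rho$.

Put $D'=\min\{D,TE\}$ and choose $i$ with $D'/(8M)<2^i\le D'/(4M)$. The node of level $i$ nearest to $t_z$ is not fixed, and it enters $Y(t_z)$ with weight at least $1/2$. Given all other nodes, it must fall in a prescribed ball of radius $4\rho$. Comparing volumes gives the bound. $\square$

We now assign numbers $v_k$ to at most $T$ points $z_1,z_2,\dots$, presented one at a time. Put

$$\ell_0=C-TE,\qquad\ell_k=\max\{\ell_{k-1},\,v_k-\|\cdot-z_k\|\}.$$

A pair $(e,\gamma)$ is *$k$-free* if $H_e(t)\ge\ell_k(\gamma(t))$ for all $t\ge0$. Every pair is 0-free.

To record clustering, put $b_0=0$ and $I_k=\{t\ge0:\|z_k-(t,0)\|\le20TE\}$. Let $b_k=1+\max_{I_k}b_{k-1}$ on $I_k$, and $b_k=b_{k-1}$ elsewhere. Step $k$ is *regular* if $b_k\le N$ everywhere. The regular steps precede the others.

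A *plan* $\Pi=(t_0,e,\xi)$ consists of integers $0\le t_0\le e$ and values $\xi$ for the nodes fixed at $t_0$. Let $S_k(\Pi)$ be the probability that $(e,\gamma)$ is $k$-free when the other nodes are drawn at random. For $k=0$ or a regular step $k$, the plan is *$k$-safe* if

$$e-t_0\ge36M(N-b_k(t_0))+1,\qquad S_k(\Pi)\ge1-2\kappa b_k(t_0)-\kappa k/T.\tag{4.2}$$

The last threshold is at least $1/2$. Plans with $e=t_0+E$ are called *fresh*. All fresh plans are 0-safe.

A plan is a *candidate* at a regular step $k$ if $\gamma(t_0)$ is ahead of $z_k$ and (4.2) holds with $S_{k-1}$ in place of $S_k$. Define

$$V_k(e,\gamma,t)=\max\{H_e(t)+\rho/2,\ \ell_{k-1}(\gamma(t))+\rho\},\qquad\rho=\|\gamma(t)-z_k\|.\tag{4.3}$$

At a regular step, $v_k$ is the minimum of $V_k$ over all candidates and all $t\in[0,t_0]$. At any other step, it is the minimum over all $(k-1)$-free pairs and all $t\ge0$.

**Lemma 4.2** These minima exist. At a regular step, every candidate and every $(k-1)$-safe plan is $k$-safe. At any other step, every $(k-1)$-free pair is $k$-free.

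**Proof.** We use induction on $k$, and write $z=z_k$.

Fresh plans stay safe through the preceding regular steps, and each keeps a free completion afterwards. So the sets over which we minimize are nonempty. A bound on $V_k$ bounds both $t$ and $e$. The nodes range over a compact product space and freeness is a closed condition, so $S_{k-1}$ is upper semicontinuous in $\xi$. Hence the minima exist.

For a $(k-1)$-free pair, $V_k(e,\gamma,t)\le H_e(t)+\|\gamma(t)-z\|$. This proves the last assertion of the lemma. Together with Lemma 4.1(i), it also shows that $S_k=S_{k-1}$ for every candidate, so candidates are $k$-safe.

Now let step $k$ be regular and let $\Pi=(t_0,e,\xi)$ be $(k-1)$-safe. If $\gamma(t_0)$ is ahead of $z$, then $\Pi$ is a candidate. Assume that it is not, and put $D=\|\gamma(t_0)-z\|$.

Call a completion $\gamma$ of $\Pi$ *lost* if $(e,\gamma)$ is $(k-1)$-free but not $k$-free. For a lost curve, Lemma 4.1(i) gives a minimizer $t^*\le t_0+4D$ of $H_e+\|\gamma-z\|$. With $\rho=\|\gamma(t^*)-z\|$ we have $v_k>H_e(t^*)+\rho$. Suppose that some candidate $(t_1,e',\xi')$ with $t_1\ge t^*$ passes through $\gamma(t^*)$. The second term of (4.3) at that point is at most $H_e(t^*)+\rho$, so the first term must be at least $v_k$. Hence

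$$\rho<2\,[H_{e'}(t^*)-H_e(t^*)].\tag{4.4}$$

*Case 1: $D>TE$.* For a lost curve, take the fresh plan at $t_1=\lceil t^*+4\rho\rceil$ with the nodes of that curve. It is a candidate, so (4.4) gives $\rho<6\eta(4\rho+1+E)$, and hence $\rho<24\eta E$. By Lemma 4.1(ii) and (4.1), the lost curves have probability at most $\kappa/T$. Thus $\Pi$ is $k$-safe.

*Case 2: $D\le TE$.* Put

$$W=\lceil4D\rceil+M,\qquad t_1=t_0+2W,\qquad e'=e+(2W-36M)_+ .$$

Both $t_0$ and $t_1$ lie in $I_k$, so

$$b_k(t_0)=b_k(t_1)\ge b_{k-1}(t_0)+1.\tag{4.5}$$

Let $B$ be the largest power of two with $(M-1)B\le2W$. Call level $i$ *fine* if $2^i\le B$. The other levels are determined on $[0,t_1]$ by $\xi$. Since $M\ge16$, at least $W/B-2\ge M/3$ multiples $\beta$ of $B$ satisfy $[\beta,\beta+B]\subset[t_0+W,t_1]$.

Draw two independent completions $\xi^{(1)},\xi^{(2)}$ of $\xi$. For each such $\beta$, form $\xi^\beta$ by taking the fine nodes at times up to $\beta$ from $\xi^{(1)}$, and all other nodes from $\xi^{(2)}$. Its curve equals the first curve on $[0,\beta]$ and the second on $[\beta+B,\infty)$. Call $\beta$ a *splice* if this curve satisfies $H_e\ge\ell_{k-1}\circ\gamma$ on $[\beta,\beta+B]$.

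Each $\xi^\beta$ is distributed as a completion of $\xi$, so $\beta$ is a splice with probability at least $1/2$. This event depends only on the fine nodes of $\xi^{(1)}$ at time $\beta$ and those of $\xi^{(2)}$ in $(\beta,\beta+B]$. The events for different $\beta$ are therefore independent, and

$$\Pr(\text{no splice})\le2^{-M/3}\le\kappa^2 .$$

Call $\xi^{(1)}$ *exceptional* if $\Pr(\text{no splice}\mid\xi^{(1)})\ge\kappa$. By Markov's inequality, this has probability at most $\kappa$.

When a full node assignment appears in a plan, we retain only the nodes fixed at the time of that plan. The variable $S_{k-1}(t_1,e,\xi^{(2)})$ is at most 1 and has mean $S_{k-1}(\Pi)$. So with probability at least $\kappa$,

$$S_{k-1}(t_1,e,\xi^{(2)})\ge S_{k-1}(\Pi)-\kappa.\tag{4.6}$$

Let $\xi^{(1)}$ be lost and not exceptional. Then some $\xi^{(2)}$ satisfies (4.6) and has a splice $\beta$. The spliced curve satisfies $H_e\ge\ell_{k-1}\circ\gamma$ up to time $\beta+B$, and follows the second curve afterwards. Since $H_{e'}\ge H_e$,

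$$S_{k-1}(t_1,e',\xi^\beta)\ge S_{k-1}(\Pi)-\kappa .$$

Also $e'-t_1\ge e-t_0-36M$. By (4.5) and Lemma 4.1(i), $(t_1,e',\xi^\beta)$ is a candidate. It passes through $\gamma(t^*)$ because $t^*\le\beta$, so (4.4) applies.

If $D\le4M$, then $e'=e$ and (4.4) is impossible. If $D>4M$, then $e'-e\le8D$ and $\rho<48\eta D$. By Lemma 4.1(ii) and (4.1), this has probability at most $\kappa$. Adding the exceptional curves gives $S_k(\Pi)\ge S_{k-1}(\Pi)-2\kappa$. By (4.5), $\Pi$ is $k$-safe. $\square$

**Proposition 4.3** Let $u>0$. To each of at most $T$ points $z_k$ one can assign, on its arrival, a number $v_k$ and bounded channels $\tau_{k1},\tau_{k2},\tau_{k3}$ with the following properties.

(a) $\tau_{k1}$ starts at $z_k$ with height $v_k$. Each of the other two starts at the endpoint of its predecessor, at no greater height.

(b) $C_{\tau_{ki}}(z_j)\ge v_j$ for $j<k$. The endpoint $p$ of $\tau_{k3}$ satisfies $h(p)+\|p-z_j\|\ge v_j+\eta u$ for all $j$, including $j\ge k$.

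(c) $v_k\le C(z_k)+TEu$ and $C_{\tau_{ki}}\ge C-TEu$.

(d) The three channels have slope $s+\eta$ or $s-2\eta$. The second case occurs only if $N+1$ of the points form a chain with consecutive distances at most $40TEu$.

**Proof.** By scaling, take $u=1$. Let $(e,\gamma,t)$ attain the minimum defining $v_k$. The channels join $z_k$, $\gamma(t)$, $\gamma(\lceil t\rceil)$ and $\gamma(\lceil t\rceil+1)$ in turn. Their initial heights are $v_k$, $H_e(t)$ and $H_e(\lceil t\rceil)$. Their slope is $s+\eta$ at a regular step and $s-2\eta$ otherwise. Tracing back a value $N+1$ of $b_k$ gives the chain in (d).

Put $\rho=\|\gamma(t)-z_k\|$. By (4.3), the first channel ends at height at least $H_e(t)$. At distance $\lambda$ from $z_k$, its height is at least $\ell_{k-1}(\gamma(t))+\rho-\lambda$. So it lies above the 1-Lipschitzian function $\ell_{k-1}$.

At a regular step, $\lceil t\rceil+1\le t_0+1\le e$, so $H_e$ falls at the rate $s+3\eta$ on $[t,\lceil t\rceil+1]$. At other steps it falls at a rate at least $s$. Measuring by arc length lowers these bounds by at most $3K\eta\nu^2/2\le\eta$. Thus the last two channels lie above $H_e$, and the third ends at least $\eta$ above it. This proves (a).

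By Lemma 4.2, this piece of the curve, with heights $H_e$, stays above every $\ell_j$. Indeed, it is either determined by a safe plan or part of a free pair. This proves (b) and the second part of (c).

Finally, write $C(z_k)=-s\hat t+r$, where $r=\|z_k-(\hat t,0)\|$. Consider fresh plans with all fixed nodes zero. The one at time $\lceil\hat t\rceil$ shows that $\ell_{k-1}(\hat t,0)\le-s\hat t+3\eta(E+1)$. The one at time $\lceil\hat t+4r\rceil$ is a candidate if the step is regular, and has a free completion otherwise. Evaluating (4.3) on it at $\hat t$ gives $v_k\le C(z_k)+3\eta(E+1)$. $\square$

We now iterate over scales. Put $\Gamma=1120T^2E/\eta$, and let $Z$ be the final set of at most $T$ distinct queries. Call scale $q\ge1$ *crowded* if $Z$ contains $N+1$ points, pairwise more than $\Gamma^{q-1}$ apart, that form a chain with consecutive distances at most $\Gamma^q$. Let $\chi_q$ be the number of crowded scales among $1,\dots,q$.

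**Lemma 4.4** $\chi_K\le2T/N$.

**Proof.** Join two points of $Z$ when their distance is at most $\Gamma^q$, and let $c_q$ be the number of components. The components counted by $c_{q-2}$ have diameter at most $T\Gamma^{q-2}\le\Gamma^{q-1}$. So a crowded scale has $c_{q-2}-c_q\ge N$. All these differences are nonnegative, and their sum is at most $2T$. $\square$

**Lemma 4.5** Let $0\le q\le K$, and let $C$ be the cone of a ray of slope $s$ with $|s|\le2(K-q)\eta$. There is a rule that assigns to each query $z\in Z$ presented to it, on arrival, a number $A(z)$ and a unit vector $d(z)$ such that

$$|A(z)-C(z)|\le\Gamma^q,\tag{4.7}$$

$$A(z')\le A(z)-\sigma\lambda+\|z'-z-\lambda d(z)\|\tag{4.8}$$

for all presented $z,z'$ and $0\le\lambda\le1$, where $\sigma=s+q\eta-3\eta\chi_q$.

**Proof.** For $q=0$, take $A=C$ and let $d(z)$ be the direction of the ray.

Let $q\ge1$, $a=\Gamma^{q-1}$ and $u=28Ta/\eta$, so that $40TEu=\Gamma^q$. A query is a *leader* if it is more than $a$ away from all earlier leaders. Apply Proposition 4.3 to the leaders $z_1,z_2,\dots$.

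When a channel $\tau=\tau_{ki}$ is created, start a rule $A_\tau$ of depth $q-1$ for a ray extending it. Present the current query and all later queries to that rule. Put

$$r_\tau=7a(3k-i),\qquad B_\tau=\max\{A_\tau,\,C_\tau-a\},\qquad A(z)=\min_\tau\,[B_\tau(z)+r_\tau],$$

where the minimum is over the channels created up to and including the arrival of $z$.

The cone of the ray is at most $C_\tau$, so $|B_\tau-C_\tau|\le a$. By convexity along the ray, the two cones agree at $z$ unless the minimum defining $C_\tau(z)$ is attained at the endpoint of $\tau$. Where they agree, $B_\tau(z)=A_\tau(z)$.

Every query $z$ lies within $a$ of a leader $z_j$ that arrived no later. Using $\tau_{j1}$, we get

$$A(z)\le v_j+2a+r_{\tau_{j1}}\le v_j+2a+21Ta.\tag{4.9}$$

Together with (c), this proves (4.7).

Call $\tau$ *idle at* $z$ if it was created by a query later than $z$, or if $C_\tau(z)$ is attained at its endpoint. We claim that in this case

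$$A(z)\le C_\tau(z)+r_\tau-4a.\tag{4.10}$$

There are three possibilities.

- If $\tau$ was created later, then $C_\tau(z)\ge v_j-a$ by (b), and $r_\tau\ge r_{\tau_{j1}}+7a$. Now use (4.9).
- If $C_\tau(z)$ is attained at the endpoint of a first or second channel, its successor $\tau'$ has $C_{\tau'}(z)\le C_\tau(z)$ by (a), and $r_{\tau'}=r_\tau-7a$. Now use $A(z)\le C_{\tau'}(z)+a+r_{\tau'}$.
- If it is attained at the endpoint of a third channel, (b) gives $C_\tau(z)\ge v_j+28Ta-a$. Again use (4.9).

Let $\tau$ attain the minimum defining $A(z)$. By (4.10), it is not idle at $z$, so $A(z)=A_\tau(z)+r_\tau$. Take $d(z)$ from the rule $A_\tau$. By (d), the slope of $\tau$ is $s+\eta$ unless scale $q$ is crowded, and is always at least $s-2\eta$. Hence $A_\tau$ satisfies (4.8) with the present $\sigma$.

If $\tau$ is not idle at $z'$, then $A(z')\le A_\tau(z')+r_\tau$, and (4.8) follows. If it is idle at $z'$, then (4.10) gives

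$$A(z')\le C_\tau(z)+\|z'-z\|+r_\tau-4a\le A(z)+\|z'-z\|-3a .$$

This also implies (4.8), because $a\ge1$ and $\sigma\le1$. $\square$

**Theorem 4.6** For each $n\ge2$ there are $c,c',\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $0<\delta\le\varepsilon^{c'}$ and $L=\log(1/\delta)$, then under A1–A3

$$\mathcal N(\delta,\varepsilon)\ge\frac{c\,L^{(n+1)/2}}{\varepsilon^{n-1}\log^{3n}(L/\varepsilon)} .$$

The bound holds even if $f$ is known to be a minimum of finitely many coercive convex semialgebraic functions.

**Proof.** We construct a 3-Lipschitzian function satisfying A2 that decreases at a rate at least $1.9\varepsilon$ from every point within $\delta$ of the output. Dividing it by 3 and replacing $\varepsilon$ by $2\varepsilon$ gives the theorem.

*Parameters.* Put $\Lambda=\log(L/\varepsilon)$ and

$$K=\Big\lfloor\frac L{C_1\Lambda}\Big\rfloor,\quad\eta=\frac{8\varepsilon}K,\quad N=\Big\lfloor\Big(\frac{\sqrt K}{C_2\varepsilon\Lambda^2}\Big)^{n-1}\Big\rfloor,\quad T=\Big\lfloor\frac{KN}{12}\Big\rfloor .$$

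The numbers $M$, $J+1$ and $\log\Gamma$ are at most $C_0\Lambda$, with $C_0\ge1$ independent of $C_1,C_2\ge1$. Taking $C_1=2C_0$ gives $\Gamma^K\le\delta^{-1/2}$. Since $\eta/\nu=64\varepsilon/\sqrt K$, a large $C_2$ gives (4.1). For $c'=2C_1$ and small $\varepsilon_0$, we have $K\ge1$ and $N\ge12$, and the conditions on $\eta$ hold. Finally, $T\ge cL^{(n+1)/2}\varepsilon^{-(n-1)}\Lambda^{-3n}$.

*Answers.* Let $x_0=0$ be the first query, and let the algorithm make at most $T-1$ further distinct queries. Use Lemma 4.5 with $q=K$ for a ray of slope 0 and height 0 starting at the origin, with $3\delta$ as the unit of length and height. Answer the query $z$ with the germ of the affine function

$$A(z)-2\varepsilon\,d(z)^T(\cdot-z).\tag{4.11}$$

By Lemma 4.4, $\sigma\ge K\eta/2=4\varepsilon$. By (4.7), $A\ge-3\sqrt\delta$ and $A(0)\le3\sqrt\delta$.

*Matching the values.* Let $X$ be the closed ball of radius $\delta$ about the output. From each query $z$, draw a channel of slope $4\varepsilon$ and initial height $A(z)$ in the direction $d(z)$. Give it length $3\delta$ if $z\in X$, and length zero otherwise. Let $F$ be the minimum of the cones of these channels. By (4.8), $F(z)=A(z)$ at every query.

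Let $x\in X$, and let $F(x)$ be attained at the channel point $p$. If $p\ne x$, then $F$ decreases at rate 1 toward $p$. If $p=x$, it decreases at a rate at least $4\varepsilon$ along the channel, since all endpoints lie outside $X$.

*Matching the germs.* Choose $0<\lambda\le\delta$ so small that the closed balls of radius $2\lambda$ about the queries are disjoint, and those with centers outside $X$ miss $X$. Let $U_z$ be the convex hull of the closed ball of radius $\lambda/4$ about $z$ and the tip $z+\lambda d(z)$. Define

$$P_z(x)=\min_{p\in U_z}\big[A(z)-2\varepsilon d(z)^T(p-z)+3\|x-p\|\big],\qquad f=\min\{F+\varepsilon\lambda,\ \min_zP_z\}.$$

On $U_z$, the function $P_z$ equals (4.11). We have $P_z(z)<F(z)+\varepsilon\lambda$, while $P_z(x)>F(x)+\varepsilon\lambda$ for $\|x-z\|\ge2\lambda$. So $f$ has all the announced germs. It is 3-Lipschitzian, satisfies A2 and has the stated form.

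Let $x\in X$. If $f(x)=F(x)+\varepsilon\lambda$, we have already found a direction of descent. Otherwise $f(x)=P_z(x)$ for some $z\in X$. The point $x$ is not the tip of $U_z$, because there

$$F+\varepsilon\lambda\le A(z)-3\varepsilon\lambda<P_z.$$

If $x\notin U_z$, then $P_z$ decreases at rate 3 toward the minimizing $p$. If $x\in U_z$, it decreases toward the tip at a rate at least $2\varepsilon\sqrt{15}/4>1.9\varepsilon$. Hence the algorithm fails on $f$. $\square$

## 5 Applications

**The optimal rate.** Fix $n\ge2$ and $\varepsilon\le\varepsilon_0$. Let $\delta_k$ be the infimum of the distances to the $\varepsilon$-critical set that can be guaranteed with $k$ evaluations under A1–A3. For large $k$, Theorems 3.3 and 4.6 give

$$\exp\!\big(-Ck^{2/(n+1)}\log^6k\big)\le\delta_k\le\exp\!\big(-ck^{2/(n+1)}\big),$$

with constants depending on $n$ and $\varepsilon$. Thus no deterministic choice of local models and radius updates, with or without a reset to $\triangle_{min}$, gives a uniform linear rate.

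**Critical points in the sense of Qi and Sun.** Let $y$ be the point of Theorem 3.3. Suppose that an iteration function satisfies $\phi(y,td)\le t\phi(y,d)$ for $0\le t\le1$, and $f(y+d)-f(y)\le\phi(y,d)+o(\|d\|)$. Letting $t\to0$ gives $\phi(y,d)\ge-\varepsilon\|d\|$. The criticality measure of [1, 2] therefore satisfies

$$\psi(y,\triangle)=\sup\{-\phi(y,d):\|d\|\le\triangle\}\le\varepsilon\triangle .$$

This covers the convex composite problem of [1], with a $C^1$ inner map, whenever A1 and A2 hold. Neither the decomposition nor a modulus of continuity for the Jacobian is needed. The same point $y$ has a Clarke subgradient of norm at most $\varepsilon$, so Theorem 3.3 also gives an upper bound for the problem of [6].

**Smooth functions with large curvature.** Suppose that A1 and A2 hold and that $\nabla f$ is $\beta$-Lipschitzian, with $\beta\ge1$. Taking $\delta=\varepsilon/\beta$ gives a point with $\|\nabla f\|\le2\varepsilon$ after $O(\varepsilon^{-(n-1)}\log^{(n+1)/2}(2\beta/\varepsilon))$ function values. Without A1, the bound in [11, Theorem 4.1] is $O((\sqrt\beta/\varepsilon)^{n-1})$. A bound on the gradient thus makes the dependence on curvature polylogarithmic.

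We do not know whether randomization, or the weaker Clarke notion, allows an exponent smaller than $(n+1)/2$.
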